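# Discrete-Time Extremum Seeking for Nonconvex MISO Hammerstein Systems Using Multilevel Dithers: Convergence and the Optimal Rate Exponent at Nondegenerate Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extremum seeking control (ESC) scheme is given for multi-input single-output (MISO) Hammerstein systems whose linear part may have long memory and whose sensor may drift. Suppose that the nonlinearity is $C^1$, the impulse response is summable, and the steady-state cost falls below its boundary values in some bounded region. Suppose also that the noise is independent of the dithers and that its first $k$ increments have energy $O(k^2/\ln k)$. Then the input converges almost surely to the stationary set. No growth bound or condition on critical values is needed.

Suppose further that the nonlinearity is $\beta$-smooth with $\beta\ge2$, the cost is $C^2$, the impulse response has tail sums $O(n^{-s})$, and the scheme is tuned to $\beta$ and $s$. Let the noise increments over $d$ steps have mean power $O(d^{\nu-1})$, where $1\le\nu\le3$. Then every nondegenerate limit point is a local minimizer, and the estimate approaches it at the rate $k^{-r}$, where
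$$r=\min\Big\{\frac{\beta-1}{2\beta},\ \frac{s}{2s+\nu}\Big\},$$
up to a factor $\sqrt{\ln\ln k}$ (a power of $\ln k$ if the two terms are equal). No controller attains a larger exponent on this class. These results repair and extend a theorem of Chen, Gao and Tan, which is shown to fail as stated.

*Keywords:* Extremum seeking control; MISO Hammerstein systems; expanding truncations; multilevel estimation; sensor drift; optimal rates.

## 1. Introduction

Extremum seeking control (ESC) optimizes the steady-state performance of an unknown plant by perturbing its input and observing its output. The classical theory makes the perturbation slow relative to the plant and obtains convergence to a neighborhood of the optimum [1, 2]. Exact convergence is harder. A slow perturbation is needed to see the steady state, but its effect is easily confused with sensor drift.

Stochastic dithers are studied in [3, 4], and discrete-time Wiener–Hammerstein plants in [5]. Sampled-data schemes hold each input until the plant has nearly settled and then apply a static optimizer [6, 7]. Model-free feedback optimization [8, 9] gives stationarity bounds for nonconvex costs that depend on how fast the plant settles.

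Much more is known for static maps. Polyak and Tsybakov [10] showed that the minimizer of a $\beta$-smooth strongly convex cost can be located at the rate $k^{-(\beta-1)/(2\beta)}$ and no faster. Randomization preserves this rate under arbitrary noise of bounded second moment that is independent of the dither [11, 12]. The sharp dependence on dimension is obtained in [13]. Lauand and Meyn [14] stabilize single-observation schemes for noise-free static costs with globally Lipschitz gradients. We know of no earlier result that determines how plant memory and sensor drift change the optimal exponent.

The closest work is that of Chen, Gao and Tan [15], who apply stochastic approximation with expanding truncations [16] to nonconvex MISO Hammerstein systems. Their Theorem 1 asserts almost sure convergence to the stationary set, without a rate. It assumes a finite-dimensional stable linear part, a known polynomial growth bound, a Lyapunov function with a nowhere dense set of values on the stationary set, and a suitable reset point. Their algorithm correlates each output only with the latest dither. It therefore senses the first Markov parameter rather than the steady-state gain, and the theorem fails as stated (Section 5.1).

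This paper uses a different gradient estimate. The steady-state gain is split into contributions from dyadic ranges of lags, and each is measured with a dither of matching duration. Long lags contribute little, so they tolerate a large dither amplitude without much bias. That large amplitude offsets the drift accumulated during a long measurement.

The contributions are the following.

1. Almost sure convergence to the stationary set is proved under plant assumptions strictly weaker than those of [15]. The noise must be independent of the dithers, but it may be biased, dependent and unbounded (Theorem 1).
2. Under the smoothness, memory, noise and tuning hypotheses in the abstract, nondegenerate saddle points and maxima are avoided, and nondegenerate minimizers are approached with exponent $r$ (Theorem 2). For the finite-dimensional stable linear parts of [15], the static exponent is attained with no knowledge of the dynamics, even under ramp or random-walk drift (Corollary 3).
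3. The exponent $r$ cannot be improved by any controller, nor can the power of $k$ in the noise condition of Theorem 1 (Theorem 5). The memory term in $r$ disappears when the linear part has a single input channel (Corollary 4).

Several ingredients are borrowed. The telescoping sum comes from multilevel Monte Carlo [17], which has been applied to equilibrium expectations [18] and to stochastic approximation [19]. Resolving small corrections more coarsely is the principle of multilevel collocation [20]. The kernels follow [10], differencing the output is a form of the usual washout filter, and the stopping rule is in the spirit of [21]. Descent on successively refined approximations follows [22], and random kicks at nearly stationary points follow [23]. The lower bound combines two-point testing with the random-sign method of [24].

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 proves the main results. Section 5 gives examples, Section 6 concludes, and the appendix contains the bias and noise estimates.

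## 2. Problem Formulation

### 2.1. MISO Hammerstein systems with memory

The input $u_k\in\mathbb R^m$ passes through an unknown map $J:\mathbb R^m\to\mathbb R^l$ and then through an unknown linear system:
$$y_k=\sum_{t=1}^kH_tJ(u_{k-t})+f_k,\qquad z_k=y_k+e_k,\qquad k\ge0. \tag{1}$$
Here $H_t\in\mathbb R^{1\times l}$, $f_k$ is a deterministic free response, and $e_k$ is measurement noise.

**Assumption 1.** $J$ is continuously differentiable.

**Assumption 2.** $\sum_t\|H_t\|<\infty$ and $f_k\to0$.

The model of [15] is the case $H_t=CA^{t-1}B$, $f_k=CA^kx_0$, with $\rho(A)<1$. The steady-state gain, the cost and the stationary set are
$$G=\sum_{t\ge1}H_t,\qquad Q=GJ,\qquad U^*=\{u:\nabla Q(u)=0\}.$$

**Assumption 3.** There is a nonempty bounded open set $D$ with $\inf_DQ<\min_{\partial D}Q$.

The controller does not know $D$. The assumption holds, for example, if $Q$ is coercive or has a strict local minimizer.

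**Remark 1.** The hypotheses of [15, Theorem 1] imply Assumption 3. They provide a $C^1$ function $V$ such that $\nabla V^\top\nabla Q>0$ off $U^*$ and $V(U^*)$ is nowhere dense. They also provide a point with $\|u^0\|<c_0$ and $V(u^0)<\min_{\|u\|=c_0}V$. Choose $v\notin V(U^*)$ strictly between the last two values, and put $D=\{u:\|u\|<c_0,\ V(u)<v\}$. Every point of $\partial D$ has $\|u\|<c_0$ and $V(u)=v$. A short step from it along $-\nabla Q$ therefore enters $D$ and lowers $Q$.

The next assumption is used only for the results on rates and local minima.

**Assumption 4.** For some $\beta\ge2$ and $s>0$:

(a) $J$ has derivatives of order $\lceil\beta\rceil-1$ that are locally Hölder with exponent $\beta-\lceil\beta\rceil+1$. Moreover $Q\in C^2$, which is automatic if $\beta>2$.

(b) $\sum_{t>n}\|H_t\|=O(n^{-s})$.

### 2.2. ESC objective

A *controller* is a measurable rule that computes an input $u_k$ and an estimate $\hat u_k$ from $z_0,\dots,z_k$ and a random seed independent of the noise.

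**Control objective:** Under Assumptions 1–3, keep the signals bounded and drive both $u_k$ and $\hat u_k$ to $U^*$. Under Assumption 4, make $\hat u_k$ converge as fast as possible when the limit is nondegenerate.

## 3. ESC Using Multilevel Random Perturbations

Fix tuning parameters $\beta\ge2$ and $s>0$. Let $\mathcal B$ be the closed unit ball, with volume $|\mathcal B|$. Choose a polynomial $\varphi$ that vanishes on $\partial\mathcal B$ and satisfies $\int_{\mathcal B}P\varphi=P(0)$ for every polynomial $P$ of degree less than $\beta-1$. One may take $1-\|w\|^2$ times the polynomial representing $P\mapsto P(0)$ in the inner product with weight $1-\|w\|^2$. Put
$$\Phi=-|\mathcal B|\nabla\varphi,\qquad F_{[\alpha]}(u)=\int_{\mathcal B}F(u+\alpha w)\varphi(w)\,dw .$$
For $\beta\le3$ this choice gives $\Phi(w)=(m+2)w$. If $w$ is uniform on $\mathcal B$, then
$$\mathrm E\,\Phi(w)=0,\qquad \nabla F_{[\alpha]}(u)=\alpha^{-1}\mathrm E[F(u+\alpha w)\Phi(w)]. \tag{2}$$
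This follows by integration by parts for scalar $F\in C^1$, and by approximation for continuous $F$.

The algorithm runs in stages $j\ge1$, and stage $j$ uses levels $i=0,\dots,j$. Set $a=s/(\beta-1)$ and
$$\varepsilon_j=2^{-sj},\qquad \kappa_j=\ln\ln(j+15),\qquad \lambda_b=\kappa_b\ln(b+2),$$
$$\omega_{ji}=(1+\min\{i,j-i\})^{-2},\qquad \alpha_{ji}=\kappa_j^{-1}\omega_{ji}2^{-a(j-i)}. \tag{3}$$
Note that $a\le s$, $\kappa_j\ge1$, $\lambda_b\ge1$ and $\sum_i\omega_{ji}<4$.

### 3.1. Multilevel gradient estimation

Let $I_{-1}=\{0\}$, and let $I_i=\{n\in\mathbb Z:2^{i-1}<n\le2^i\}$ for $i\ge0$.

A *probe* of level $i$ with center $p$, started at time $k$, draws a fresh dither $w$ and applies
$$u_k=\dots=u_{k+2^i-1}=p+\alpha_{ji}w.$$
During the probe, the estimate is $\hat u=p$. The probe returns
$$Y=\frac1{|I_i|}\sum_{n\in I_i}z_{k+n}-\frac1{|I_{i-1}|}\sum_{n\in I_{i-1}}z_{k+n}. \tag{4}$$

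An *experiment* at $p$ treats the levels $i=0,\dots,j$ in turn. At each level it runs batches of $R=1,2,4,\dots$ fresh probes until a batch satisfies
$$\lambda_b\sum_{q=1}^R(1+Y_q^2)\le(R\,\alpha_{ji}\omega_{ji}\varepsilon_j)^2. \tag{5}$$
Here $b\ge1$ is the serial number of the batch, counted from the start of the algorithm. From the accepted batches it forms
$$g_i=\frac1{R\alpha_{ji}}\sum_{q=1}^RY_q\Phi(w_q),\qquad g=\sum_{i=0}^jg_i. \tag{6}$$

To see what $g$ estimates, let $G_i$ be the average of the step response $\sum_{1\le t\le n}H_t$ over $n\in I_i$. Thus $G_{-1}=0$. With $\Delta_i=G_i-G_{i-1}$, equations (1) and (4) give
$$Y=\Delta_iJ(p+\alpha_{ji}w)+\pi, \tag{7}$$
where $\pi$ involves only the noise, the free response and the inputs applied before the probe. In view of (2), $g$ estimates the gradient at $p$ of
$$Q_j=\sum_{i=0}^j\Delta_iJ_{[\alpha_{ji}]}. \tag{8}$$

### 3.2. Descent with expanding truncations

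Let $\gamma_n=n^{-2/3}$, let $M_\sigma\uparrow\infty$, and let the reset points $u^1,u^2,\dots$ be any fixed sequence dense in $\mathbb R^m$. Start from any center $p$, with $\sigma=0$. Stage $j$ consists of the following steps.

1. Replace $p$ by $p+\kappa_j\varepsilon_j\zeta_j$, where $\zeta_j$ is a random unit vector. Call this move a *kick*. Set $n=1$.
2. If $\|p\|>M_\sigma$, increase $\sigma$ by one, reset $p$ to $u^\sigma$, and end the stage.
3. Run an experiment at $p$. If $\|g\|\le\varepsilon_j$, end the stage.
4. Replace $p$ by $p^+=p-\gamma_n\varepsilon_jg/\|g\|$, increase $n$ by one, and return to step 2.

**Condition 1.** The dithers are i.i.d. uniform on $\mathcal B$, and the $\zeta_j$ are i.i.d. uniform on $\partial\mathcal B$. These two sequences and the sequence $\{e_k\}$ are mutually independent.

The noise is measured through the energy of its increments,
$$W(k,d)=\sum_{t=d}^k(e_t-e_{t-d})^2 .$$
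By the Cauchy–Schwarz inequality,
$$W(k,d)\le d^2W(k,1). \tag{9}$$

**Condition 2.** Almost surely, $W(k,1)=O(k^2/\ln k)$.

**Condition 3.** The noise has *index* $\nu\in[1,3]$. That is, almost surely,
$$\sup_{d\ge1,\ k\ge d^\nu}\frac{W(k,d)}{k\,d^{\nu-1}}<\infty .$$

Condition 3 implies Condition 2. The algorithm does not use $\nu$.

**Remark 2.** Any noise with $\sum_{t\le k}e_t^2=O(k)$ has index 1. This covers bounded sequences and the i.i.d. and ARMA noises of [15]. By (9), any noise with $W(k,1)=O(k)$ has index 3, which covers ramps.

A random walk with centered i.i.d. steps of finite fourth moment has index 2. Indeed, $W(k,d)$ then has mean $O(kd)$ and variance $O(kd^3)$. Chebyshev's inequality and the Borel–Cantelli lemma handle dyadic $k$ and dyadic $d\le\sqrt k$. Monotonicity in $k$ and the binary expansion of $d$ give the rest.

**Remark 3.** Condition 4 of [15] also admits noise that depends on past inputs, which Condition 1 excludes. Some restriction of this kind is necessary. The plant $y_k=u_{k-1}^2$ with bounded noise $e_k=\sin u_{k-2}$ produces the same data as a noise-free plant with cost $u^2+\sin u$. The two stationary sets are disjoint.

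## 4. Convergence Analysis

We write $\lesssim$ for inequality up to a constant. The constant may depend on the plant, the tuning, a fixed ball and the sample path, but not on running indices.

### 4.1. Almost sure convergence

The first theorem does not require the tuning to match the plant.

**Theorem 1.** *Let Assumptions 1–3 and Conditions 1 and 2 hold. Run the algorithm with any $\beta\ge2$, any $s>0$ and any initial center. Almost surely, only finitely many truncations occur, $\{u_k\}$ is bounded,*
$$u_k-\hat u_k\to0,\qquad \operatorname{dist}(\hat u_k,U^*)\to0,$$
*and $y_k$ converges to an element of $Q(U^*)$.*

**Proof.** Call an experiment *accurate* if $\|g-\nabla Q_j(p)\|\le\varepsilon_j/2$. By Lemmas A.2 and A.3, almost surely every experiment ends, and each ball contains the centers of only finitely many inaccurate experiments. Fix such a sample path.

Let $\mathcal K$ be a closed ball, and let $\Lambda_j$ be the Lipschitz constant of $\nabla Q_j$ on it. Consider a descent step inside $\mathcal K$ that follows an accurate experiment. Since $\|g\|>\varepsilon_j$, we have $\nabla Q_j(p)^\top g/\|g\|\ge\|g\|/2$. Hence
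$$Q_j(p^+)\le Q_j(p)-\tfrac12\gamma_n\varepsilon_j\|g\|+\tfrac12\Lambda_j\gamma_n^2\varepsilon_j^2. \tag{10}$$

*Step 1: every stage ends.* An infinite stage would remain in the ball $\|p\|\le M_\sigma$, and (10) would hold for all large $n$. Since $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, the continuous function $Q_j$ would be unbounded below on that ball. This is impossible.

*Step 2: descent across stages.* Consider consecutive moves inside $\mathcal K$, with no reset, from a center $p'$ in stage $j$ to a later center $p''$. If $j$ is large, all the experiments involved are accurate. Sum (10), and allow for the kicks and for the changes from $Q_h$ to $Q_{h+1}$. This gives
$$Q(p'')+\tfrac12\sum_{\text{descent steps}}\|g\|\,\|p^+-p\|\le Q(p')+\varrho_j, \tag{11}$$
where, with supremum norms on $\mathcal K$,
$$\varrho_j\lesssim\sup_{h\ge j}\|Q_h-Q\|_\infty+\sum_{h\ge j}\big(\|Q_{h+1}-Q_h\|_\infty+\kappa_h\varepsilon_h+\Lambda_h\varepsilon_h^2\big).$$
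By Lemma A.1(a)–(c), $\varrho_j\to0$.

*Step 3: truncations stop.* Let $v=\min_{\partial D}Q$. Choose $\eta>0$ so that the open set $O=\{u\in D:Q(u)<v-2\eta\}$ is nonempty. Choose $\delta\in(0,1)$ so that $Q>v-\eta$ within distance $\delta$ of $\partial D$. Let $\mathcal K$ contain the 1-neighborhood of $D$.

If there were infinitely many truncations, there would be arbitrarily late resets into $O$. Take one so late that (11) applies with $\varrho_j<\eta$, that $M_\sigma\ge\sup_D\|u\|$, and that all later kicks and descent steps are shorter than $\delta$.

No further reset occurs while the center stays in $D$. The first center outside $D$ would lie within $\delta$ of $\partial D$, so its cost would exceed $v-\eta$. This contradicts (11). The center therefore never leaves $D$, and there is no further truncation, a contradiction.

Thus truncations stop and the centers are bounded. Every late stage contains an experiment, so the input is defined for all $k$, and the stage number tends to infinity with $k$.

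*Step 4: stationarity.* Let $\mathcal K$ contain all the centers. By (11), the upper limit of $Q(p)$ along the centers is at most its lower limit, so $Q(p)$ converges. Moreover,
$$\sum_{\text{descent steps}}\|g\|\,\|p^+-p\|<\infty. \tag{12}$$
At the end of a late stage, $\|\nabla Q_j(p)\|\le3\varepsilon_j/2$. Hence $\nabla Q\to0$ along the final centers of the stages.

Suppose that $\|\nabla Q(p)\|\ge3\eta$ infinitely often, for some $\eta>0$. Then there are infinitely many disjoint runs of moves that begin at such a center and end at the first later center with $\|\nabla Q\|<2\eta$. By uniform continuity of $\nabla Q$, their path lengths have a positive lower bound. The kicks have finite total length, and every descent step in a late run has $\|g\|\ge\eta$. This contradicts (12).

Therefore $\nabla Q(\hat u_k)\to0$, and boundedness gives $\operatorname{dist}(\hat u_k,U^*)\to0$. In stage $j$ we have $\|u_k-\hat u_k\|\le1/\kappa_j$, so $u_k-\hat u_k\to0$ and $u_k-u_{k-1}\to0$. Dominated convergence in (1) now gives $y_k-Q(\hat u_k)\to0$. The limit of $Q(\hat u_k)$ is the value of $Q$ at any limit point of $\{\hat u_k\}$, and so belongs to $Q(U^*)$. □

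### 4.2. Local minimizers and the rate of convergence

Define
$$r=\min\Big\{\frac{\beta-1}{2\beta},\frac s{2s+\nu}\Big\}=\frac{s}{2s+\max\{2a,\nu\}}<\frac12 . \tag{13}$$

**Theorem 2.** *Let Assumptions 1–4 and Conditions 1 and 3 hold. Run the algorithm with the $\beta$ and $s$ of Assumption 4. Almost surely, if $\{\hat u_k\}$ has a limit point $u^*$ at which $\nabla^2Q$ is nonsingular, then $\nabla^2Q(u^*)$ is positive definite, $u_k\to u^*$, and*
$$\|\hat u_k-u^*\|=\begin{cases}O\big(k^{-r}\sqrt{\ln\ln k}\big)&\text{if }2s\ne\nu(\beta-1),\\[2pt] O\big(k^{-r}(\ln k)^5\big)&\text{if }2s=\nu(\beta-1).\end{cases}$$
*In particular, if all stationary points of $Q$ are nondegenerate, then $\hat u_k$ converges almost surely to a strict local minimizer at this rate.*

**Proof.** The sequence $\{\hat u_k\}$ is bounded and its increments tend to zero. Its limit set is therefore a connected subset of $U^*$. Since $u^*$ is isolated in $U^*$, both $\hat u_k$ and $u_k$ converge to $u^*$. Write $\Sigma=\nabla^2Q(u^*)$.

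*Step 1: the error in stage $j$.* Let $p_j$ be the final center of stage $j$, and let $n_j$ be the number of descent steps in that stage. Accuracy and Lemma A.1(d) give $\|\nabla Q(p_j)\|\lesssim\varepsilon_j$. Since $\Sigma$ is nonsingular, $\|p_j-u^*\|\lesssim\varepsilon_j$. The center just after the kick is thus
$$p_j'=p_{j-1}+\kappa_j\varepsilon_j\zeta_j=u^*+\kappa_j\varepsilon_j(\zeta_j+o(1)).$$
By Lemma A.1(d), the function $Q_j-Q$ changes by $O(\kappa_j\varepsilon_j^2)$ between $p_j'$ and $p_j$. Taylor's formula for $Q$ gives
$$Q_j(p_j')-Q_j(p_j)=\tfrac12\kappa_j^2\varepsilon_j^2\big(\zeta_j^\top\Sigma\zeta_j+o(1)\big).$$
Sum (10) over the stage, using $\|g\|>\varepsilon_j$ and $\Lambda_j\lesssim1$. We obtain
$$0\le n_j^{1/3}\le\sum_{n=1}^{n_j}\gamma_n\le\kappa_j^2\big(\zeta_j^\top\Sigma\zeta_j+o(1)\big). \tag{14}$$

Almost surely, every unit vector is a limit point of $\{\zeta_j\}$. Hence (14) forces $\Sigma$ to be positive semidefinite, and so positive definite. It also bounds the number and total length of the descent steps:
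$$n_j+1\lesssim\kappa_j^6,\qquad \|\hat u_k-u^*\|\lesssim\kappa_j^2\varepsilon_j\quad\text{throughout stage }j. \tag{15}$$

*Step 2: the elapsed time.* Let $T$ be the time at which a late stage $j$ ends, and let $b$ be the number of batches up to then. Put $\mu=1$ if $2a=\nu$, and $\mu=0$ otherwise. We claim that
$$T\lesssim\lambda_b\,\kappa_j^{14}\,j^{10\mu}\,\varepsilon_j^{-1/r}. \tag{16}$$
If $T<2^{\nu j}$, this follows from (13). Assume therefore that $T\ge2^{\nu j}$, so that Condition 3 applies at time $T$ to all lags $d\le2^j$.

Consider a batch of $R$ probes at level $i$ in a stage $h\le j$, and put $L=2^i$. Since $R\le T/L$ and $\nu\ge1$, Lemma A.2 gives
$$\sum_{q=1}^R(1+Y_q^2)\lesssim R+TL^{\nu-2}\lesssim TL^{\nu-2}.$$
If the batch fails test (5), its duration therefore satisfies
$$RL\lesssim\sqrt{\lambda_bT}\;\frac{2^{\nu i/2}}{\alpha_{hi}\omega_{hi}\varepsilon_h}.$$
The batch with $R=1$ always fails. By doubling, the time an experiment spends at one level is at most four times the duration of its last failed batch there.

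The sum over levels is
$$\sum_{i=0}^h\frac{2^{\nu i/2}}{\alpha_{hi}\omega_{hi}\varepsilon_h}
=\kappa_h2^{sh}\sum_{i=0}^h(1+\min\{i,h-i\})^4\,2^{\nu i/2+a(h-i)}
\lesssim\kappa_hh^{5\mu}\varepsilon_h^{-1/(2r)}. \tag{17}$$
Indeed, if $2a\ne\nu$, the exponential factor decays geometrically away from one endpoint, which absorbs the polynomial factor. If $2a=\nu$, it is constant in $i$.

Stage $h$ contains at most $n_h+1\lesssim\kappa_h^6$ experiments. Summing over $h\le j$ gives
$$T\lesssim\sqrt{\lambda_bT}\,\kappa_j^7\,j^{5\mu}\,\varepsilon_j^{-1/(2r)},$$
which proves (16).

*Step 3: conclusion.* Stage $j$ contains a probe of length $2^j$, so $j\le\log_2T$. Each level of each experiment uses at most $1+\log_2T$ batches. Thus (15) gives $b\lesssim(\ln T)^4$. It follows that
$$\lambda_b\le(\ln\ln T)^{1+o(1)},\qquad \kappa_j=(\ln\ln T)^{o(1)}.$$
For $k$ in stage $j$, (15) and (16) now yield
$$\|\hat u_k-u^*\|\le T^{-r}(\ln T)^{10\mu r}(\ln\ln T)^{r+o(1)}.$$
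Since $r<1/2$, the stated bounds hold with $T$ in place of $k$. Both bounds are eventually decreasing functions, and $k\le T$. □

For the plants of [15], neither the dynamics nor the drift changes the static exponent.

**Corollary 3.** *Let the linear part be finite-dimensional with $\rho(A)<1$. Let Assumptions 1, 3 and 4(a) and Condition 1 hold, and let $W(k,1)=O(k)$ almost surely. With the tuning $s=2(\beta-1)$, the conclusions of Theorem 2 hold with*
$$\|\hat u_k-u^*\|=O\big(k^{-(\beta-1)/(2\beta)}\sqrt{\ln\ln k}\big). \tag{18}$$

**Proof.** Assumption 4(b) holds for every $s$, the noise has index 3, and $2a=4>3$. □

With one channel, an error in the gain only rescales the cost. In that case no decay rate is needed.

**Corollary 4.** *Let $l=1$. Let Assumptions 1–3 and 4(a) and Condition 1 hold, and let $W(k,1)=O(k)$ almost surely. Take any $s>0$, use only the levels $i\le i_j:=\lfloor\log_2\kappa_j\rfloor$ in stage $j$, and set $\alpha_{ji}=2^{-aj}$. Then the conclusions of Theorems 1 and 2 hold with the rate (18).*

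**Proof.** Assumption 3 implies $G\ne0$. The function (8) becomes $Q_j=\vartheta_jQ_{[2^{-aj}]}$, where $\vartheta_j=G_{i_j}/G$. By (A.1), $\vartheta_j\to1$ and $\sum_j|\vartheta_{j+1}-\vartheta_j|<\infty$.

The smoothing estimates in the proof of Lemma A.1 therefore give parts (a)–(c), and part (d) with $\vartheta_j\nabla Q$ in place of $\nabla Q$. The proofs of Theorem 1 and of (14) and (15) apply as before, since $\vartheta_j\to1$ and the amplitudes tend to zero.

By (9), $W(T,d)\lesssim Td^2$ for all $d$, so the time estimate needs no case distinction. The sum corresponding to (17) is at most
$$2^{(a+s)h}\sum_{i\le i_h}(1+i)^22^{3i/2}\lesssim\kappa_h^2\,\varepsilon_h^{-\beta/(\beta-1)}.$$
The rest of the proof of Theorem 2 applies with $r=(\beta-1)/(2\beta)$, $\mu=0$, and $\kappa_j^{16}$ in place of $\kappa_j^{14}$. □

**Remark 4.** The largest amplitude in (3) decays very slowly. If $2a>\nu$, one may multiply $\alpha_{ji}$ by $2^{-\tau i}$, where $0<\tau<a-\nu/2$. Lemma A.1 and the bound in (17) remain valid, and all amplitudes in stage $j$ are at most $\varepsilon_j^{\tau/s}$. The applied input then also converges at a polynomial rate. In Corollary 3, $\tau=1/4$ is always admissible.

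### 4.3. Optimality

The following lower bounds concern one fixed plant over an infinite horizon, so they can be compared directly with Theorems 1 and 2.

**Theorem 5.** *Fix $m\ge1$, $\beta\ge2$, $s>0$, $\nu\in[1,3]$ and any controller. In each statement below, the plant has $l\le2$, satisfies Assumptions 1–4, and has a strongly convex cost with minimizer $u^*$.*

*(i) For every positive sequence $\eta_k\to0$, there are a plant and a Gaussian noise of index $\nu$ such that*
$$\mathrm P\big(\|\hat u_k-u^*\|\ge\eta_kk^{-r}\text{ for infinitely many }k\big)\ge\tfrac14 .$$

*(ii) For every $\delta>0$, there are a plant and a Gaussian noise with $W(k,1)=O(k^{2+\delta})$ almost surely such that $\mathrm P(\hat u_k\to u^*)<1$.*

**Proof.** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(x)=x$ on $[-1,1]$. Write $u^{(1)}$ for the first coordinate of $u$.

*(i)* Let $\delta_1>0$ be small and let $0<\delta_{i+1}\le\delta_i/2$. We construct plants indexed by $\theta\in\{-1,1\}^{\mathbb N}$, with a common noise, that have two properties:

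- The minimizer is $u_\theta^*=(-\sum_i\theta_i\delta_i,0,\dots,0)$.
- If $\theta$ and $\theta'$ differ only in coordinate $i$, the Kullback–Leibler divergence between the two laws of $\hat u_k$ satisfies
$$\mathrm{KL}\le c_1\,4^i\,k\,\delta_i^{1/r}, \tag{19}$$
where $c_1$ does not depend on $i$, $k$, $\theta$ or the sequence $\{\delta_i\}$.

*Case $r=s/(2s+\nu)$.* Take $\delta_i=L_i^{-s}$ with integers $L_i$, and put
$$\psi_i(t)=L_i^{-2}\max\{L_i-|t-L_i|,0\}.$$
This sequence is supported on $1\le t<2L_i$ and has sum one. Let $J(u)=[\|u\|^2,\ \chi(u^{(1)})]^\top$ and $f_k=0$. Let the first channel be a unit delay, and let the second have impulse response $2\sum_i\theta_i\delta_i\psi_i$.

The tail of the second response beyond $n$ has absolute sum at most $2\sum_{2L_i>n}\delta_i\le4(n/2)^{-s}$. The cost is
$$Q_\theta(u)=\|u\|^2+2\Big(\sum_i\theta_i\delta_i\Big)\chi(u^{(1)}).$$
For small $\delta_1$ it is strongly convex and has the required minimizer.

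Let $\xi_t^i$, for $i\ge1$ and $t\in\mathbb Z$, be independent standard normal variables. Define
$$e_k^i=L_i^{\nu/2}\sum_{t\ge1}\psi_i(t)\xi_{k-t}^i,\qquad e_k=\sum_i2^{-i}(e_k^i-e_0^i).$$
Each $e^i$ is stationary, with $\mathrm E(e_k^i)^2\le L_i^{\nu-1}$ and $\mathrm E(e_k^i-e_{k-1}^i)^2=2L_i^{\nu-3}$. Define $Z_i\ge0$ by
$$Z_i^2=\sup_{k\ge1}\frac1k\sum_{t=1}^k\Big[L_i^{1-\nu}\big((e_t^i)^2+(e_{t-1}^i)^2\big)+L_i^{3-\nu}(e_t^i-e_{t-1}^i)^2\Big].$$
The maximal ergodic inequality gives $\mathrm P(Z_i^2>x)\le4/x$. Hence $\sum_i2^{-i}Z_i<\infty$ almost surely.

The increment energy $W^i$ of $e^i$ satisfies
$$W^i(k,d)\le kZ_i^2\min\{4L_i^{\nu-1},\,d^2L_i^{\nu-3}\}\le4kZ_i^2d^{\nu-1}.$$
Taking $d=k$ shows that the series defining $e_k$ converges. Minkowski's inequality shows that $\{e_k\}$ has index $\nu$.

To prove (19), condition on the controller's seed and on all the normal variables except $\xi_t^i$, $t\ge0$. Put
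$$X_t=2\theta_i\delta_i\chi(u_t^{(1)})+2^{-i}L_i^{\nu/2}\xi_t^i .$$
The sign $\theta_i$ and the remaining normal variables enter $z_k$ only through $\sum_{t=1}^k\psi_i(t)X_{k-t}$ and the past inputs. By induction, $z_k$, $u_k$ and $\hat u_k$ are functions of $X_0,\dots,X_{k-1}$ that do not depend on $\theta_i$.

Given its past, $X_t$ is normal with variance $4^{-i}L_i^\nu$. Flipping $\theta_i$ shifts its mean by at most $4\delta_i\|\chi\|_\infty$. The chain rule and the data-processing inequality bound the divergence by $8\|\chi\|_\infty^24^ik\delta_i^2L_i^{-\nu}$. This is (19).

*Case $r=(\beta-1)/(2\beta)$.* This case is a fixed-plant version of the bound in [10]. Take $y_k=Q_\theta(u_{k-1})$ and i.i.d. standard normal noise, which has every index in $[1,3]$. For a small constant $c\in(0,1)$, put
$$h_i=(2^i\delta_i/c)^{1/(\beta-1)},\qquad x_i=-\sum_{n=1}^i\theta_n\delta_n,$$
$$Q_\theta(u)=\|u\|^2+2\sum_i\theta_i\delta_ih_i\,\chi\Big(\frac{u^{(1)}-x_{i-1}}{h_i}\Big).$$

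The $h_i$ are nonincreasing, and they are at most one when $\delta_1\le c/2$. Since $\delta_ih_i=c2^{-i}h_i^\beta$, the $i$th summand has $C^2$ norm and $\beta$-Hölder norm $O(c2^{-i})$. Thus $Q_\theta$ satisfies Assumption 4(a), and it is strongly convex for small $c$.

Also $|x_\infty-x_{i-1}|\le2\delta_i\le h_i$. The first partial derivative of $Q_\theta$ at $u_\theta^*$ is therefore $2x_\infty+2\sum_i\theta_i\delta_i=0$, as required.

Flipping $\theta_i$ leaves the earlier summands unchanged, so it changes $Q_\theta$ by at most $8\|\chi\|_\infty\delta_ih_i$ in supremum norm. The divergence is $O(k\delta_i^2h_i^2)$, which gives (19).

*Completion of (i).* Put $k_i=\lfloor\delta_i^{-1/r}/(2c_14^i)\rfloor$. Let $\delta_i$ decrease so fast that the $k_i$ are positive and strictly increasing and that $\eta_{k_i}\le(c_14^{i+1})^{-r}$. Then $\delta_i\ge\eta_{k_i}k_i^{-r}$.

By (19) and Pinsker's inequality, flipping $\theta_i$ changes the law of $\hat u_{k_i}$ by at most $1/2$ in total variation. It moves the minimizer by $2\delta_i$. Hence the probabilities of
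$$E_i=\{\|\hat u_{k_i}-u_\theta^*\|\ge\delta_i\}$$
under the two signs sum to at least $1/2$.

If the signs are drawn independently and uniformly, then $\mathrm P(E_i)\ge1/4$ for every $i$. So $E_i$ occurs infinitely often with probability at least $1/4$. By Fubini's theorem, the same holds for some fixed $\theta$.

*(ii)* Take the two plants $y_k=Q_\pm(u_{k-1})$, where $Q_\pm(u)=\|u\|^2\pm c\chi(u^{(1)})$. Let the $e_k$ be independent centered normal variables with variances $(k+1)^{1+\delta/2}$. Then $W(k,1)=O(k^{2+\delta})$ almost surely.

The divergence between the laws of the two infinite trajectories is at most
$$2c^2\|\chi\|_\infty^2\sum_k(k+1)^{-1-\delta/2}<\infty,$$
so these laws are not mutually singular. For small $c>0$ the costs are strongly convex with different minimizers. Almost sure convergence to the minimizer therefore cannot hold for both. □

## 5. Examples

Both examples are analytical. No numerical experiments are reported.

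### 5.1. A two-channel system with a delay

Take $m=1$, no noise, $x_0=0$, and
$$J(u)=\begin{bmatrix}u\\u^2-u\end{bmatrix},\qquad A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=I,\qquad C=[1,\ 0].$$
Then $y_k=u_{k-1}+u_{k-2}^2-u_{k-2}$ for $k\ge2$, $G=[1,1]$, and $Q(u)=u^2$. The hypotheses of [15, Theorem 1] hold with growth exponent 2, $V=Q$, reset point $0$, and dither amplitudes $k^{-1/4}$.

With independent uniform signs $w_k$, the algorithm of [15] applies $u_{k-1}=\hat u_{k-1}+k^{-1/4}w_k$ and forms the trial update $\tilde u_k=\hat u_{k-1}-k^{-3/4}z_kw_k$. It accepts this update unless it exceeds the current truncation bound.

**Proposition 6.** *For this plant, the algorithm of [15] satisfies $\mathrm P(\hat u_k\to0)=0$, although $U^*=\{0\}$.*

**Proof.** For $k\ge2$,
$$\tilde u_k=\hat u_{k-1}-\frac1k-k^{-3/4}b_kw_k,\qquad b_k=\hat u_{k-1}+u_{k-2}^2-u_{k-2},$$
and $b_k$ is determined by $w_1,\dots,w_{k-1}$. On the event $\hat u_k\to0$, both $b_k$ and $\tilde u_k$ tend to zero, so truncations stop. On that event the martingale $\sum k^{-3/4}b_kw_k$ converges almost surely, because its conditional variances are summable. Since $\sum1/k=\infty$, it follows that $\hat u_k\to-\infty$, a contradiction. □

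The gap in [15] lies in its Lemma A.4. Relation (A.8) there requires the state increment divided by the dither amplitude to vanish, but the argument shows only that the increment vanishes.

For the same plant, Corollary 3 shows that the present algorithm gives $u_k\to0$ almost surely, even if a ramp and white noise are added to the measurements.

### 5.2. A nonconvex cost with a long-memory sensor

Let $J(u)=[e^{u^2},u^2]^\top$ and $G=[1,-3]$, and suppose that $\|H_t\|=O(t^{-3/2})$ and $f_k\to0$. This plant has no polynomial growth bound, and it need not have a finite-dimensional realization.

The cost $Q(u)=e^{u^2}-3u^2$ has a nondegenerate maximum at $0$ and nondegenerate minima at $\pm\sqrt{\ln3}$. With $\beta=3$ and $s=1/2$, Theorem 2 gives almost sure convergence to one of the minima. The exponents are:

| Noise | $\nu$ | $r$ |
|---|---|---|
| Bounded mean power | 1 | $1/4$ |
| Random walk as in Remark 2 | 2 | $1/6$ |
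| Drift with bounded increments | 3 | $1/8$ |

## 6. Concluding Remarks

Multilevel dithers give almost sure convergence to the stationary set under Assumptions 1–3 and Conditions 1 and 2. At nondegenerate minima, the optimal exponent over the class in Theorem 2 changes form at $s=\nu(\beta-1)/2$. Above this threshold it equals the static exponent. Below it, memory and drift set the rate, and extra smoothness does not raise the exponent.

The guarantees are asymptotic, and the limiting minimizer need not be global. The rate requires tuning to $\beta$ and, for long-memory systems with several channels, to $s$. Optimality refers to the whole class of noises of index $\nu$, so a particular noise may allow a faster rate. The exact logarithmic factors are not determined here.

## Appendix A. Bias and Noise Analysis of the Multilevel ESC Algorithm

**Lemma A.1.** *Let Assumptions 1 and 2 hold. On any closed ball $\mathcal K$:*

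*(a) $Q_j\to Q$ and $\nabla Q_j\to\nabla Q$ uniformly.*

*(b) $\sum_j\|Q_{j+1}-Q_j\|_\infty<\infty$.*

*(c) The Lipschitz constants $\Lambda_j$ of $\nabla Q_j$ satisfy $\sum_j\Lambda_j\varepsilon_j^2<\infty$.*

*(d) If Assumption 4 holds for the tuning parameters, then $\|\nabla Q_j-\nabla Q\|_\infty\lesssim\varepsilon_j$ and $\Lambda_j\lesssim1$.*

**Proof.** The coefficient of $H_t$ in $G_i$ is the fraction of $n\in I_i$ with $n\ge t$. It is nondecreasing in $i$, equals zero for $i=-1$, and equals one when $t\le2^{i-1}$. Hence
$$\sum_{i\ge0}\|\Delta_i\|\le\sum_t\|H_t\|,\qquad \|G-G_i\|\le\sum_{t>2^{i-1}}\|H_t\|. \tag{A.1}$$
Also,
$$Q_j-G_jJ=\sum_{i=0}^j\Delta_i\big(J_{[\alpha_{ji}]}-J\big). \tag{A.2}$$

Smoothing commutes with differentiation, and $\alpha_{ji}\le1/\kappa_j\to0$. So (a) follows from (A.1), (A.2) and the uniform continuity of $J$ and $\nabla J$ on bounded sets.

Since $\|J_{[\alpha]}-J\|_\infty\lesssim\alpha$, the norm of (A.2) is $\lesssim\sum_{i\le j}\|\Delta_i\|2^{-a(j-i)}$. This is summable in $j$, and so is $\|G_{j+1}-G_j\|$. This proves (b).

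Apply (2) to the partial derivatives of $J$. Since $a\le s$, we get
$$\Lambda_j\lesssim\max_i\alpha_{ji}^{-1}\le\kappa_j(j+1)^2\varepsilon_j^{-1},$$
which proves (c).

Under Assumption 4, $\nabla J$ is locally Lipschitz, so $\Lambda_j\lesssim\sum_i\|\Delta_i\|\lesssim1$. The kernel reproduces the Taylor polynomial of $\nabla J$ of degree $\lceil\beta\rceil-2$. Hence $\|\nabla J_{[\alpha]}-\nabla J\|_\infty\lesssim\alpha^{\beta-1}$. By (A.1), both $\|\Delta_i\|$ and $\|G-G_i\|$ are $\lesssim2^{-si}$. Therefore
$$\|\nabla Q_j-\nabla Q\|_\infty\lesssim2^{-sj}+\sum_{i=0}^j2^{-si}\omega_{ji}2^{-s(j-i)}\le5\varepsilon_j .\qquad\square$$

**Lemma A.2.** *Let Assumptions 1 and 2 hold, and suppose that all inputs before time $k$ lie in a fixed bounded set. Any batch of $R$ probes of length $L=2^i$ completed by time $k$ satisfies*
$$\sum_{q=1}^R(1+Y_q^2)\lesssim R+L^{-1}\max_{1\le d\le L}W(k,d). \tag{A.3}$$
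*Consequently, under Condition 2, almost surely every experiment ends.*

**Proof.** The outputs $y_t$, $t\le k$, are uniformly bounded, so their contribution is $O(R)$. We have $|I_i||I_{i-1}|\ge L^2/8$. By Jensen's inequality, the squared noise term in (4), for a probe started at time $t$, is at most
$$8L^{-2}\sum_{n\in I_i}\sum_{n'\in I_{i-1}}(e_{t+n}-e_{t+n'})^2 .$$
Different probes involve different pairs of times, and all the lags lie between $1$ and $L$. The sum over the batch is thus at most $8L^{-2}\sum_{d\le L}W(k,d)$. This proves (A.3).

Suppose that some level of some experiment never accepts a batch. The whole input sequence is then bounded. Along the batches of that level, $L$ and $\alpha_{ji}\omega_{ji}\varepsilon_j$ are fixed. The completion time is of order $R$, and $b=O(\ln R)$.

By (A.3), (9) and Condition 2, the left side of (5) is $O(\lambda_bR^2/\ln R)=o(R^2)$. So (5) eventually holds, a contradiction. □

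**Lemma A.3.** *Let Assumptions 1 and 2 and Condition 1 hold. Almost surely, for every ball $\mathcal K$, all but finitely many completed experiments with center $p\in\mathcal K$ satisfy $\|g-\nabla Q_j(p)\|\le\varepsilon_j/2$.*

**Proof.** It suffices to treat one fixed ball, since countably many balls exhaust $\mathbb R^m$. Let $\mathscr F_q$ be generated by the entire noise sequence, all the $\zeta_j$, and the first $q$ dithers.

Fix a batch number $b$. The number of probes preceding batch $b$ is a stopping time, taken to be infinite if the batch never starts. When it is finite, the batch parameters $p,j,i,R$ are known at that time, and the later dithers are i.i.d. and independent of the past. Condition on this past, assume $p\in\mathcal K$, and renumber the probes of the batch as $1,\dots,R$.

Put
$$X_q=Y_q\Phi(w_q)-\alpha_{ji}\nabla\big(\Delta_iJ_{[\alpha_{ji}]}\big)(p).$$
The term $\pi_q$ in (7) is measurable before $w_q$ is drawn. By (2), $X_q$ has conditional mean zero.

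Let $F$ bound $|\Delta_iJ|$ on the 1-neighborhood of $\mathcal K$, for all $i$. Then
$$\|X_q\|\le N_q:=\Big(\max_{\mathcal B}\|\Phi\|\Big)(|\pi_q|+2F),$$
and $N_q$ is predictable. Since $|\pi_q|\le|Y_q|+F$, there is a deterministic constant $c_{\mathcal K}$ with $N_q^2\le c_{\mathcal K}(1+Y_q^2)$. This constant does not depend on the earlier inputs, however large they were. For this reason no growth bound on $J$ is needed.

Write $x=R\alpha_{ji}\omega_{ji}\varepsilon_j$. If the batch is accepted, (5) gives $\sum_qN_q^2\le c_{\mathcal K}x^2/\lambda_b$.

By Hoeffding's lemma, for each coordinate $h$ and each real $t$, the process
$$\exp\Big(t\sum_{q\le n}X_q^{(h)}-\frac{t^2}2\sum_{q\le n}N_q^2\Big)$$
is a nonnegative supermartingale starting at one. Apply Markov's inequality, optimize over $t$, and take a union bound over coordinates and signs. This gives
$$\mathrm P\Big(\text{batch }b\text{ is accepted},\ p\in\mathcal K,\ \Big\|\sum_{q=1}^RX_q\Big\|>\frac x8\Big)\le2m\exp\Big(-\frac{\lambda_b}{128\,m\,c_{\mathcal K}}\Big).$$

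These bounds are summable because $\lambda_b/\ln b\to\infty$. By the Borel–Cantelli lemma, all but finitely many accepted batches with center in $\mathcal K$ satisfy
$$\big\|g_i-\nabla(\Delta_iJ_{[\alpha_{ji}]})(p)\big\|\le\omega_{ji}\varepsilon_j/8 .$$
Summing over $i$ and using $\sum_i\omega_{ji}<4$ completes the proof. □
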